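# Strong Duality Holds for Markov Potential Games with Shared Constraints Exactly When the Dynamics Are Atomless

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods for Markov potential games (MPGs) with shared constraints rely on strong duality, which has been both refuted by example and asserted under a Slater condition. We determine when it holds. For given dynamics, every strictly feasible MPG has zero duality gap over stationary product policies if and only if no individual state can be reached with positive probability. The main step is a representation theorem: on arbitrary Borel state and action spaces, with no continuity assumption, the potential for a single initial distribution is the value function of an explicit reward. For finite action sets, it follows that every feasible MPG has a stationary constrained Nash equilibrium, which is deterministic if the dynamics are atomless. For one constraint and bounded state densities, we give a primal-dual algorithm that needs $\mathcal O(\log(1/\epsilon))$ primal updates. It returns a single deterministic, exactly feasible $\epsilon$-equilibrium whose potential is within $\epsilon$ of the constrained maximum.

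## Introduction

Many problems in multi-agent reinforcement learning place a budget on the joint behavior of the agents. A natural way to enforce such a budget is to charge all agents a common price for it. In an MPG the priced game is again an MPG, so one hopes to reach a constrained Nash equilibrium (NE) by solving unconstrained problems and adjusting the price. Strong duality is the property that supports this plan.

The literature disagrees about that property. Alatur et al. (2024) gave a two-agent game with a positive duality gap. Feng, Dorothy, and Fu (2025) later stated that the gap vanishes whenever each agent can make the constraint strictly feasible on its own. However, the game of Alatur et al. satisfies this condition, so the statement needs a different hypothesis.

The argument of Feng, Dorothy, and Fu nevertheless identifies the two relevant properties: the potential should be linear in the law of the trajectory, and the attainable laws should form a convex set. Convexity fails in general because agents randomize independently. Linearity is not evident either. Changing the agents' policies one at a time expresses the potential through values of several *different* joint policies, each with its own trajectory law. We show that linearity always holds, and that atoms are the only obstacle to the convexity that duality requires. Our contributions are as follows.

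First, we prove that the potential of every MPG on Borel state and action spaces is, up to a constant, the value function of one bounded reward. The difficulty is that a stationary policy cannot be changed at a single time, while changing it at a single state may have no effect. We overcome this with a third-order identity and a positive-commutator argument.

Second, we prove strong duality for atomless dynamics, with any finite number of constraints and only the ordinary Slater condition. Conversely, any dynamics with an atom support a game with a positive gap. We also prove that stationary constrained equilibria exist on every Borel state space when actions are finite.

Third, we give a primal-dual algorithm whose output is one exactly feasible policy. Its last step splices two policies across the state space.

## Related Work

**Markov potential games.** Following Macua, Zazo, and Zazo (2018), Zhang, Ren, and Li (2021) define an MPG by requiring the potential to be a value function. Leonardos et al. (2022) allow an arbitrary function of the policy for each initial state. Alatur et al. (2024) and Feng, Dorothy, and Fu (2025) ask for such a function only at one initial distribution, and we adopt this weakest definition. Mguni et al. (2021) construct a team problem on continuous spaces from assumptions on the stage games. Guo and Zhang (2023) characterize potentials by the symmetry of second derivatives in the policies. Our representation assumes nothing about stage games, and its proof uses third derivatives as well.

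**Constrained Markov games.** Altman and Shwartz (2000) proved the existence of stationary equilibria for finite state spaces under a strong Slater condition. With a continuum of states, even unconstrained games with finite actions may have no stationary equilibrium (Levy and McLennan 2015). Existence results for constrained games on general spaces assume additive rewards and transitions (Dufour and Prieto-Rumeau 2022) or give approximate or correlated equilibria (Jaśkiewicz and Nowak 2023). The algorithms of Alatur et al. (2024), Jordan, Barakat, and He (2024), and Jordan and Kamgarpour (2025) avoid strong duality. They treat finite-dimensional policies and do not maximize the potential globally.

**Atomless models.** The use of atomless measures to convexify an optimization problem is classical (Aumann and Perles 1965). Feinberg and Piunovskiy (2019) showed that deterministic policies suffice in atomless Markov decision processes (MDPs) with several criteria. Our Lemma 5 is a variant of their theorem, proved by the extreme-point method of Lindenstrauss (1966). Such results concern value functions, so they apply to a potential only after Theorem 1 is established. The averaging in Lemma 2 is modeled on the theory of positive commutators (Putnam 1967; Kato 1968).

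## Preliminaries

**Notations.** All spaces are standard Borel, and all functions and kernels are Borel. The norm $\|\cdot\|$ is the supremum norm; for a signed kernel it is the supremum of the total variation norms. Rewards, Q-functions and transition kernels are extended to distributions over actions by averaging.

**Markov games with shared constraints.** There are $N$ agents, a state space $\mathcal S$ and a joint action space $\mathcal A=\prod_i\mathcal A_i$. The *dynamics* consist of these spaces, a kernel $P(\cdot|s,a)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. We write $H=1/(1-\gamma)$. Agent $i$ has a bounded reward $r_i$. The agents share a bounded cost $c:\mathcal S\times\mathcal A\to\mathbb R^J$ with threshold $\alpha\in\mathbb R^J$.

**Policy and value function.** A policy of agent $i$ is a kernel $\pi_i:\mathcal S\to\Delta(\mathcal A_i)$. The set of joint policies, under which agents randomize independently, is $\Pi$. For a bounded reward $f$, let $V_f^\pi(s)$ and $Q_f^\pi(s,a)$ be the usual discounted values, and let $V_f(\pi)=\int V_f^\pi\,d\rho$. The state kernel under $\pi$ is $P_\pi$, and the occupancy measure is $d^\pi=\sum_{t\ge0}\gamma^t\rho P_\pi^t$.

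**Potential.** The game is an MPG if some $\phi:\Pi\to\mathbb R$ satisfies

$$V_{r_i}(\pi_i',\pi_{-i})-V_{r_i}(\pi)=\phi(\pi_i',\pi_{-i})-\phi(\pi)\quad\text{for all }i,\pi,\pi_i'.\tag{1}$$

Given a *base policy* $\beta\in\Pi$, put $\pi^{(i)}=(\pi_1,\dots,\pi_i,\beta_{i+1},\dots,\beta_N)$. As in Monderer and Shapley (1996), (1) gives

$$\phi(\pi)-\phi(\beta)=\sum_{i=1}^N\big[V_{r_i}(\pi^{(i)})-V_{r_i}(\pi^{(i-1)})\big].\tag{2}$$

**Nash equilibrium.** A policy is *feasible* if $V_c(\pi)\le\alpha$. A feasible policy is an $\epsilon$-NE if no agent gains more than $\epsilon$ by a unilateral deviation that preserves feasibility. By (1), a feasible policy whose potential is within $\epsilon$ of the feasible supremum is an $\epsilon$-NE.

**Atoms.** A state $s$ is an *atom* if $d^\pi(\{s\})>0$ for some $\pi\in\Pi$. The dynamics are *atomless* if there is no such state. This holds whenever $\rho$ and all $P(\cdot|s,a)$ are atomless, for example when they have densities on $\mathbb R^n$.

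## Strong Duality for Markov Potential Games with Shared Constraints

We first construct the reward that represents the potential. Fix a base policy $\beta$ and let $G=\sum_{t\ge0}\gamma^tP_\beta^t$. For a state $s$, a product distribution $p$ on $\mathcal A$ and a bounded reward $f$, define

$$K(s,p;\cdot)=\gamma\int\big[P(ds'|s,p)-P_\beta(s,ds')\big]G(s',\cdot),$$

$$m(s,p)=1-K(s,p;\{s\}),\qquad g_f(s,p)=Q_f^\beta(s,p)-V_f^\beta(s).$$

All three are affine in each $p_i$, and $K$ and $g_f$ vanish at $p=\beta(s)$. The function $m$ is Borel because the diagonal of $\mathcal S^2$ is Borel. Since $G=I+\gamma P_\beta G$,

$$m(s,p)=G(s,\{s\})-\gamma\int P(ds'|s,p)\,G(s',\{s\}).$$

The strong Markov property gives $G(s',\{s\})\le G(s,\{s\})$, so $1-\gamma\le m\le H$. With $p^{(i)}=(p_1,\dots,p_i,\beta_{i+1}(s),\dots,\beta_N(s))$, put

$$w_f(s,p)=\frac{g_f(s,p)}{m(s,p)},\qquad \chi(s,p)=\sum_{i=1}^N\big[w_{r_i}(s,p^{(i)})-w_{r_i}(s,p^{(i-1)})\big].$$

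For pure joint actions $a$, define the bounded reward

$$\psi_\beta(s,a)=m(s,a)\chi(s,a).$$

Finally, fix any joint action $o$, identify it with the policy that always plays it, and write $\psi=\psi_o$.

**Theorem 1 (Representation).** In every MPG,

$$\phi(\pi)=\phi(o)+V_\psi(\pi)\quad\text{for all }\pi\in\Pi.$$

The reward $\psi$ does not depend on $\rho$. Applying the theorem to each $\rho=\delta_s$ therefore shows that the definitions of Leonardos et al. (2022) and Zhang, Ren, and Li (2021) describe the same games on all Borel spaces.

If every $P(\cdot|s,a)$ is atomless, then $m\equiv1$ and

$$\psi(s,a)=\sum_{i=1}^N\big[Q^o_{r_i}(s,a^{(i)})-Q^o_{r_i}(s,a^{(i-1)})\big].\tag{3}$$

In that case it is enough to assume (1) for deterministic policies (Appendix C).

We now turn to the Lagrangian $L(\pi,\lambda)=\phi(\pi)+\lambda\cdot(\alpha-V_c(\pi))$. For fixed $\lambda$, it is a potential for the unconstrained game with rewards $r_i-\lambda\cdot c$.

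**Assumption 1 (Slater Condition).** There are $\bar\pi\in\Pi$ and $u>0$ such that every coordinate of $\alpha-V_c(\bar\pi)$ is at least $u$.

The condition of Feng, Dorothy, and Fu (2025) is stronger. It asks that each agent be able to secure such a margin against any policies of the others. We call it the *unilateral Slater condition*.

**Theorem 2 (Strong Duality).** Fix the dynamics.

(a) Suppose they are atomless. For every MPG on these dynamics and every cost, the set $\{(\phi(\pi),V_c(\pi)):\pi\in\Pi\}$ is convex. Under Assumption 1,

$$\sup_{\pi\in\Pi:\,V_c(\pi)\le\alpha}\phi(\pi)=\min_{\lambda\ge0}\ \sup_{\pi\in\Pi}L(\pi,\lambda).\tag{4}$$

(b) Suppose there is an atom, $N\ge2$, and every agent has at least two actions. Then some identical-interest game on these dynamics, with one constraint, satisfies the unilateral Slater condition and violates (4).

The next result requires no continuity in the state, and its first part requires no Slater condition.

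**Theorem 3 (Existence).** Consider an MPG with finite action sets and at least one feasible policy. Then $\phi$ attains its feasible maximum at a policy $\pi^*\in\Pi$ that is deterministic outside the atoms. This policy is an NE, even against history-dependent deviations.

If the dynamics are atomless and Assumption 1 holds, there is also $\lambda^*\ge0$ with $\lambda^*\cdot(\alpha-V_c(\pi^*))=0$ such that $\pi^*$ is a deterministic NE of the unconstrained game with rewards $r_i-\lambda^*\cdot c$.

Theorem 1 is proved after the algorithm and its guarantee. Theorems 2 and 3 are derived from it in Appendices A and B.

## Primal-dual Based Algorithm

In this section and in Theorem 4, the action sets are finite, there is one constraint, and Assumption 1 holds. The margin $u$ is known, but $\bar\pi$ need not be. We take $0\le r_i\le R$ and $0\le c\le C$, and put $R_{\max}=HR$ and $C_{\max}=HC$.

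We quantify atomlessness by a known map $\iota:\mathcal S\to[0,1)$ and a constant $\kappa$ such that

$$d^\pi(\{s:\iota(s)\in I\})\le\kappa|I|\quad\text{for all }\pi\in\Pi\text{ and all intervals }I.$$

For bounded initial and transition densities on $[0,1)^n$, the first coordinate is such a map. Given $\epsilon>0$, set

$$\delta=\frac{\epsilon}{4H},\qquad\xi=\frac{NR_{\max}+\delta}{u},\qquad\eta=\frac{\epsilon}{4\xi}.$$

**Primal update.** The oracle $\mathrm{Solve}(\lambda)$ returns a deterministic joint policy that is $\delta$-optimal from every state in the MDP with action set $\mathcal A$ and reward $\psi-\lambda c$. When (3) applies, $2N$ simulated rollouts of $o$ give an unbiased sample of $\psi(s,a)$. The potential need not be known.

**Feasibility test.** The test accepts a policy only if $V_c\le\alpha$ and rejects it only if $V_c>\alpha-\eta$. By Hoeffding's inequality, $\widetilde{\mathcal O}(C_{\max}^2/\eta^2)$ truncated rollouts implement it with high probability.

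**Algorithm 1: Primal-dual bisection with splicing**

1. Set $\lambda^-=0$ and $\sigma^-=\mathrm{Solve}(0)$. If $\sigma^-$ is accepted, return $(\sigma^-,0)$.
2. Set $\lambda^+=\xi$ and $\sigma^+=\mathrm{Solve}(\xi)$.
3. While $\lambda^+-\lambda^->\delta/C_{\max}$, let $\lambda$ be their midpoint and $\sigma=\mathrm{Solve}(\lambda)$. If $\sigma$ is accepted, replace $(\lambda^+,\sigma^+)$ by $(\lambda,\sigma)$. Otherwise replace $(\lambda^-,\sigma^-)$.
4. Define $\sigma_\tau(s)=\sigma^-(s)$ if $\iota(s)<\tau$, and $\sigma_\tau(s)=\sigma^+(s)$ otherwise. Set $\tau_0=0$ and $\tau_1=1$.
5. While $\tau_1-\tau_0>\eta/(\kappa C_{\max})$, let $\tau$ be their midpoint. If $\sigma_\tau$ is accepted, set $\tau_0=\tau$. Otherwise set $\tau_1=\tau$.
6. Return $(\sigma_{\tau_0},\lambda^+)$.

## Theoretical Guarantees

**Theorem 4.** Algorithm 1 makes at most $2+\lceil\log_2(1+\xi C_{\max}/\delta)\rceil$ primal updates, and line 5 makes at most $\lceil\log_2(1+\kappa C_{\max}/\eta)\rceil$ tests. If all tests are correct, its output $(\sigma,\lambda)$ satisfies

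$$V_c(\sigma)\le\alpha,\qquad\lambda(\alpha-V_c(\sigma))\le\frac\epsilon2,\qquad L(\sigma,\lambda)\ge\sup_{\pi\in\Pi}L(\pi,\lambda)-\frac\epsilon2.$$

In particular, $\sigma$ is a deterministic $\epsilon$-NE whose potential is within $\epsilon$ of the feasible maximum.

*Proof.* The counts follow from the stopping rules. By Theorem 1, $L(\cdot,\lambda)$ and $V_{\psi-\lambda c}$ differ by a constant. This settles a return in line 1.

By (2), any two values of $\phi$ differ by at most $NR_{\max}$. Comparing $\sigma^+=\mathrm{Solve}(\xi)$ with $\bar\pi$ gives $\xi(V_c(\sigma^+)-\alpha+u)\le NR_{\max}+\delta$, so $\sigma^+$ is feasible. Both bisections therefore keep one endpoint with cost at most $\alpha$ and one with cost above $\alpha-\eta$.

The performance difference identity gives $|V_c(\sigma_\tau)-V_c(\sigma_{\tau'})|\le\kappa C_{\max}|\tau-\tau'|$. Hence $0\le\alpha-V_c(\sigma)\le2\eta$, which proves the first two inequalities.

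After line 3, both $\sigma^+$ and $\sigma^-$ are $2\delta$-optimal from every state at price $\lambda^+$. Each thus selects actions with $Q^*(s,a)\ge V^*(s)-2\delta$, where $Q^*$ and $V^*$ are the optimal values at that price. So does $\sigma$, which is therefore $2\delta H$-optimal. This is the third inequality. Finally, every feasible $\pi$ satisfies $\phi(\pi)\le L(\pi,\lambda)\le L(\sigma,\lambda)+\epsilon/2\le\phi(\sigma)+\epsilon$. □

**Compare with Feng, Dorothy, and Fu (2025).** Their algorithm makes $\mathcal O(\epsilon^{-2})$ calls to an NE oracle and returns a random iterate. Our oracle is stronger, since it optimizes over joint actions, and its cost can be exponential in $N$. Even this oracle does not make a random iterate nearly feasible.

To see this, take actions in $\{0,1\}$, $r_i=c=(1-\gamma)\prod_ja_j$ and $\alpha=1/2$. An exact oracle may return all ones when $\lambda\le1$ and all zeros otherwise. Run projected dual descent from $0$ with a constant step $h\le2$. The price rises by at most $h/2$ after an iterate of the first kind and falls by exactly $h/2$ after one of the second kind. At least half of the iterates are thus of the first kind, and a uniformly chosen iterate has $\mathbb E(V_c-\alpha)_+\ge1/4$. Their violation bound therefore fails as stated. The splicing in lines 4 and 5 removes this error.

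## Proof of Theorem 1

In Steps I–IV the action sets are finite and the base $\beta$ is *interior*, meaning that its action probabilities are bounded away from zero. Step V removes both restrictions.

Write $\mu=d^\beta$ and $\mu[h]=\int h\,d\mu$. We have $\gamma\mu P_\beta\le\mu$, and every $P(\cdot|s,a)$ is at most a constant multiple of $P_\beta(s,\cdot)$. Hence the kernels below map functions that vanish $\mu$-a.e. to functions that vanish $\mu$-a.e. Also $d^\pi\ll\mu$ for every $\pi$, so all interior bases have the same null sets.

A *perturbation* is a bounded map $z=(z_1,\dots,z_N)$ in which each $z_i(s)\in\mathbb R^{\mathcal A_i}$ has coordinate sum zero. Put $K_z(s,\cdot)=K(s,\beta(s)+z(s);\cdot)$ and $g_{f,z}(s)=g_f(s,\beta(s)+z(s))$. These are polynomials in $z(s)$ without constant term, so they also make sense for complex $z$. Choose $\varrho>0$ such that $\|K_z\|\le1/2$ for all complex $z$ with $\|z\|<\varrho$, and such that $\beta+z$ is interior for real $z$ in this ball.

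Fix successively finer finite Borel partitions $\mathcal C_n$ of $\mathcal S$ that separate points. They can be obtained by embedding $\mathcal S$ in $[0,1]$ and using dyadic intervals.

**Step I:** We expand the value around $\beta$ and isolate the contribution of individual states.

**Lemma 1.** For real $z$ with $\|z\|<\varrho$,

$$V_f(\beta+z)-V_f(\beta)=\sum_{l\ge0}\mu[K_z^l\,g_{f,z}].\tag{5}$$

The series extends the value holomorphically to the complex ball. The sums

$$\sum_{E\in\mathcal C_n}\big[V_f(\beta+z1_E)-V_f(\beta)\big]\tag{6}$$

are bounded uniformly in $n$ and in $z$ on that ball. For real $z$, they converge to $\int w_f(s,\beta(s)+z(s))\,\mu(ds)$.

*Proof.* The Bellman equations give $(I-\gamma P_{\beta+z})(V_f^{\beta+z}-V_f^\beta)=g_{f,z}$. Moreover, $I-\gamma P_{\beta+z}=(I-K_z)G^{-1}$ and $\rho G=\mu$. This proves (5), and the series converges uniformly on the complex ball.

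Apply (5) to each $z1_E$ and sum over $E$. The term of index $l$ becomes

$$\int 1\{s_0,\dots,s_l\text{ lie in one cell}\}\;g_{f,z}(s_l)\;\mu(ds_0)K_z(s_0,ds_1)\cdots K_z(s_{l-1},ds_l).$$

Its absolute value is at most $H2^{-l}\|g_{f,z}\|$. As $n\to\infty$, the indicator decreases to that of $\{s_0=\dots=s_l\}$. The term therefore tends to $\int K_z(s,\{s\})^lg_{f,z}(s)\,\mu(ds)$. Summing the geometric series gives the limit. □

**Step II:** We separate the two orders in which a pair of agents can act.

An *elementary perturbation* $x$ of agent $i$ moves probability $x(s)$ from $o_i$ to a fixed action $e\in\mathcal A_i$, where $x$ is a bounded real function. Every perturbation is a finite sum of elementary ones supported within its own support. For an elementary perturbation, $K_z(s,\cdot)=x(s)T(s,\cdot)$ and $g_{f,z}=xb_f$, where

$$T(s,\cdot)=K(s,(e,\beta_{-i}(s));\cdot)-K(s,(o_i,\beta_{-i}(s));\cdot),$$

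$$b_f(s)=Q_f^\beta(s,(e,\beta_{-i}(s)))-Q_f^\beta(s,(o_i,\beta_{-i}(s))).$$

Let $U$ and $b_f'$ be the corresponding objects for an elementary perturbation $y$ of agent $j$. If $xy=0$, no state is perturbed twice, and (5) gives the mixed directional derivative

$$\partial_x\partial_yV_f(\beta)=\mu[xT(yb_f')]+\mu[yU(xb_f)].\tag{7}$$

For $f=r_i-r_j$, the potential property makes this sum zero. The next lemma shows that the two terms vanish separately.

**Lemma 2.** If $f=r_i-r_j$ and $xy=0$, then $\mu[xT(yb_f')]=0$.

*Proof.* We may assume $i\ne j$. Write $b=b_f$ and $b'=b'_f$. Fix a Borel set $D$. Throughout the proof, $x$ ranges over bounded functions supported in $D$, and $y$ over those supported in $D^c$.

Perturb agent $i$ by $t_1x$ and agent $j$ by $t_2y$. By (1), the mixed second differences of $V_{r_i}$ and $V_{r_j}$ both equal that of $\phi$. Thus $V_f$ is a function of $t_1$ plus a function of $t_2$. The coefficients of $t_1t_2$ and $t_1^2t_2$ in (5) must vanish:

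$$\mu[xT(yb')]+\mu[yU(xb)]=0,\tag{8}$$

$$\mu[xT(xT(yb'))]+\mu[yU(xT(xb))]+\mu[xT(yU(xb))]=0.\tag{9}$$

By the Radon–Nikodym theorem, there is $T^*x\in L^1(\mu)$ with $\mu[xTh]=\mu[(T^*x)h]$ for all bounded $h$. Define $U^*y$ in the same way. Since $x$ and $y$ are arbitrary, (8) says that, almost everywhere,

$$T(yb')=-b\,U^*y\ \text{ on }D,\qquad U(xb)=-b'\,T^*x\ \text{ on }D^c.\tag{10}$$

Now take $y=b'1_{D^c}$, and let $\theta$ be a finite-valued version of $U^*y$. By (10), the three terms of (9) are, in order,

$$-\mu[xT(xb\theta)],\qquad\mu[\theta xT(xb)],\qquad-\int_{D^c}(b'T^*x)^2\,d\mu.$$

Let $M(ds,ds')=\mu(ds)T(s,ds')b(s')$, a finite signed measure on $D\times D$, and let $\Delta(s,s')=\theta(s)-\theta(s')$. We obtain

$$\int_{D^c}(b'T^*x)^2\,d\mu=\iint\Delta(s,s')\,x(s)x(s')\,dM.\tag{11}$$

The function $\Delta$ is $|M|$-integrable, because $\theta\in L^1(\mu)$ and $b\theta$ is essentially bounded on $D$ by (10).

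Since $\theta$ does not depend on $x$, we may apply (11) to $x\cos(\tau\theta)$ and $x\sin(\tau\theta)$ for any $\tau\ge0$. Let $q(\tau)\ge0$ be the sum of the two left sides. Then

$$q(\tau)=\iint\Delta\cos(\tau\Delta)\,x(s)x(s')\,dM,$$

so $q$ is continuous. For $\varepsilon>0$, Fubini's theorem gives

$$\int_0^\infty e^{-\varepsilon\tau}q(\tau)\,d\tau=\iint\frac{\varepsilon\Delta}{\varepsilon^2+\Delta^2}\,x(s)x(s')\,dM.$$

The fraction is at most $1/2$ in absolute value and tends to zero at every point as $\varepsilon\downarrow0$. Dominated convergence on the right and monotone convergence on the left give $\int_0^\infty q=0$. Hence $q(0)=0$, which means that $b'T^*x=0$ a.e. on $D^c$.

For every $y$ supported in $D^c$, it follows that $\mu[xT(yb')]=\mu[yb'T^*x]=0$. Taking $D=\{x\ne0\}$ completes the proof. □

**Step III:** We show that $\psi_\beta$ has the correct contribution at individual states. In this step and the next, $\beta$ is constant in $s$.

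**Lemma 3.** For $\mu$-a.e. $s$ and every $i$, the function $(\chi-w_{r_i})(s,p)$ does not depend on $p_i$. Moreover, $V_{\psi_\beta}(\beta)=0$, and $w_{\psi_\beta}(s,\cdot)=\chi(s,\cdot)$ for $\mu$-a.e. $s$.

*Proof.* By (2) and Lemma 1, small real perturbations satisfy

$$\sum_{E\in\mathcal C_n}\big[\phi(\beta+z1_E)-\phi(\beta)\big]\longrightarrow\int\chi(s,\beta+z(s))\,\mu(ds).\tag{12}$$

Let $\zeta$ be a small constant perturbation, and let $\zeta'$ be $\zeta$ with its $i$-th component set to zero. For Borel sets $D$ and $E$, the function $\phi-V_{r_i}$ takes the same value at $\beta+\zeta1_{D\cap E}$ and at $\beta+\zeta'1_{D\cap E}$. Summing over $E\in\mathcal C_n$ and passing to the limit gives

$$\int_D(\chi-w_{r_i})(s,\beta+\zeta)\,d\mu=\int_D(\chi-w_{r_i})(s,\beta+\zeta')\,d\mu.$$

Since $D$ is arbitrary, the integrands agree outside one null set for all small rational $\zeta$. They are rational functions of $\zeta$ whose denominators are positive whenever $\beta+\zeta$ is a product distribution. They therefore agree for all such $\zeta$, which is the first claim.

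Outside that null set, we thus have

$$m(s,p)\chi(s,p)=g_{r_i}(s,p)+m(s,p)\,(\chi-w_{r_i})(s,(o_i,p_{-i})).\tag{13}$$

The right side is affine in $p_i$. As this holds for every $i$, the left side equals the average of $\psi_\beta(s,a)$ over $a\sim p$. This average vanishes at $p=\beta$, so $V^\beta_{\psi_\beta}=0$ a.e. Consequently $g_{\psi_\beta}=m\chi$ a.e., which proves the remaining claims. □

**Step IV:** We pass from individual states to the whole policy.

**Lemma 4.** For every $\pi\in\Pi$, we have $\phi(\pi)=\phi(\beta)+V_{\psi_\beta}(\pi)$.

*Proof.* Put $f_i=r_i-\psi_\beta$ and

$$F(z)=\phi(\beta+z)-\phi(\beta)-V_{\psi_\beta}(\beta+z).$$

Then $F(0)=0$, and $F(z)-V_{f_i}(\beta+z)$ does not depend on $z_i$. By (2) and Lemma 1, $F$ extends holomorphically to $\|z\|<\varrho$. Suppose it is not identically zero there, and let $F_k$, with $k\ge1$, be its first nonzero homogeneous Taylor term.

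We claim that

$$F_k(z+z')=F_k(z)+F_k(z')\quad\text{when }z,z'\text{ have disjoint supports}.\tag{14}$$

This is clear for $k=1$, so let $k\ge2$. Fix a real $z$, and use a superscript $t$ for the objects of Step II at the interior base $\beta+tz$. For every elementary perturbation $x$ of agent $i$, (5) gives

$$\mu^t[xb^t_{f_i}]=\partial_xF(tz)=\mathcal O(t^{k-1}).$$

The function $b^t_{f_i}$ is a power series in $t$ that converges in the supremum norm. Suppose its first coefficient that is nonzero in $L^\infty(\mu)$ is $h$, at order $l$. Recall that $\mu^t\ll\mu$, and that $\mu^t\to\mu$ in total variation. With $x=h$, the left side is therefore $t^l(\mu[h^2]+o(1))$, which forces $l\ge k-1$. Hence $b^t_{f_i}=\mathcal O(t^{k-1})$ in $L^\infty(\mu)$. The same argument applies to $b'^{\,t}_{f_j}$.

Now let $x$ and $y$ be elementary perturbations of agents $i$ and $j$ with $xy=0$. Apply (7) to $f_i$. Since $f_i-f_j=r_i-r_j$, Lemma 2 lets us replace $f_i$ by $f_j$ in the first term:

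$$\partial_x\partial_yF(tz)=\mu^t[xT^t(yb'^{\,t}_{f_j})]+\mu^t[yU^t(xb^t_{f_i})]=\mathcal O(t^{k-1}).$$

The coefficient of $t^{k-2}$ on the left is $\partial_x\partial_yF_k(z)$, so it is zero. By bilinearity, all mixed derivatives of $F_k$ in disjointly supported directions vanish. This proves (14).

For real $z$ with $\|z\|<\varrho$, consider

$$h_n(t)=\sum_{E\in\mathcal C_n}F(tz1_E).$$

By Lemma 1, these functions are holomorphic on the unit disc and have a common bound $M_0$. By (14), each has Taylor series $t^kF_k(z)$ plus higher-order terms. Cauchy's estimates give

$$|h_n(t)-t^kF_k(z)|\le2M_0|t|^{k+1}\quad\text{for }|t|\le1/2.$$

For real $t$, (12) and Lemmas 1 and 3 give $h_n(t)\to0$. Letting $n\to\infty$ and then $t\to0$ shows that $F_k(z)=0$. This contradicts the choice of $F_k$, so $F$ vanishes near zero.

Finally, fix $\pi\in\Pi$. By (2), $F(t(\pi-\beta))$ is a finite sum of values of policies whose kernels and rewards are polynomial in $t$. It is thus real analytic on $[0,1]$, and so it vanishes at $t=1$. □

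**Step V:** We move the base to $o$ and allow general action spaces.

First keep the action sets finite, and let constant interior bases $\beta$ converge to $o$ along a sequence. Then $G$, $m$, $g_{r_i}$ and $\psi_\beta$ converge uniformly, and $\phi(\beta)\to\phi(o)$ by (2). Lemma 4 now gives Theorem 1 for finite action sets. Identity (13) also passes to the limit. At base $o$, it holds for all $p$ and $d^\pi$-a.e. $s$, for every $\pi$.

Now let the action spaces be arbitrary, keep the base $o$, and fix $\pi\in\Pi$. There are Borel maps $h_i:\mathcal S\times[0,1]\to\mathcal A_i$ such that $h_i(s,\omega_i)$ has law $\pi_i(s)$ when $\omega_i$ is uniform (Kallenberg 2002, Lemma 3.22).

For $\omega\in[0,1]^N$, consider the game in which agent $i$ has three actions at state $s$: play $o_i$, draw from $\pi_i(s)$, or play $h_i(s,\omega_i)$. Its policies are policies of the original game, so it is an MPG with finite action sets. Its functions $m$, $g_{r_i}$ and $\chi$ are the original ones, evaluated at the corresponding product distributions. The finite-action case gives

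$$\phi(\pi)-\phi(o)=\int(m\chi)(s,\pi(s))\,d^\pi(ds).\tag{15}$$

Put

$$p^i(s,\omega)=\big(h_1(s,\omega_1),\dots,h_i(s,\omega_i),\pi_{i+1}(s),\dots,\pi_N(s)\big).$$

For each $\omega$, identity (13) for agent $i$ holds at both $p^i$ and $p^{i-1}$ for $d^\pi$-a.e. $s$. Its last factor is the same in the two cases and does not depend on $\omega_i$. Averaging over $\omega_i$ turns $g_{r_i}(s,p^i)$ and $m(s,p^i)$ into their values at $p^{i-1}$. By Fubini's theorem, the integral

$$\iint(m\chi)(s,p^i(s,\omega))\,d^\pi(ds)\,d\omega$$

therefore does not depend on $i$. For $i=0$ it is the right side of (15), and for $i=N$ it is $V_\psi(\pi)$. This proves Theorem 1. □

## Conclusion

The potential of an MPG with bounded rewards is a value function on arbitrary Borel state and action spaces. As a result, strong duality under shared constraints holds for all strictly feasible games on given dynamics precisely when those dynamics are atomless. With finite actions, a common price then supports a deterministic equilibrium of maximal potential. For one constraint and bounded densities, logarithmically many single-agent problems suffice to approximate it. These problems range over joint actions, and we leave open which structural assumptions make them tractable for many agents.

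## Appendix A: Proof of Theorem 2

Consider an MDP on $\mathcal S$ with a finite action set $\mathcal B$. Let $\mu$ now denote the occupancy measure of its uniform policy, and let $\mathcal S_0$ be the countable set of atoms of $\mu$. Let $\mathcal N$ be the convex set of finite measures $\nu$ on $\mathcal S\times\mathcal B$ whose state marginal satisfies

$$\nu_{\mathcal S}=\rho+\gamma\int P(\cdot|s,b)\,\nu(ds,db).$$

The state-action occupancy measure of every policy, including a history-dependent one, belongs to $\mathcal N$. Conversely, iterating this equation shows that each $\nu\in\mathcal N$ is generated by the stationary policy obtained by disintegrating it.

For all $t$ and $D$, we have $\nu_{\mathcal S}(D)\le|\mathcal B|^t\mu(D)+\gamma^tH$. The members of $\mathcal N$ thus have uniformly integrable densities with respect to $\mu$ times counting measure. The defining equation is preserved under weak $L^1$ limits. By the Dunford–Pettis theorem, $\mathcal N$ is weakly compact.

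**Lemma 5.** Given a stationary policy $\sigma$ of this MDP and bounded rewards $f_1,\dots,f_k$, there is a stationary policy with the same $k$ values that agrees with $\sigma$ on $\mathcal S_0$ and is deterministic elsewhere.

*Proof.* Consider those $\nu\in\mathcal N$ that have the prescribed values and satisfy $\nu(\{(s,b)\})=\nu_{\mathcal S}(\{s\})\sigma(b|s)$ for $s\in\mathcal S_0$. They form a nonempty, convex and weakly compact set, which has an extreme point $\nu$. Let $\sigma'$ be a stationary policy that generates $\nu$ and equals $\sigma$ on $\mathcal S_0$.

Suppose $\sigma'$ randomizes on a set of positive $\nu_{\mathcal S}$-measure outside $\mathcal S_0$. Then there are a time $t$, actions $b\ne b'$, and a set $D\subset\mathcal S\setminus\mathcal S_0$ with $\Pr(s_t\in D)>0$ on which both actions have probability at least some $\varepsilon>0$. The law of $s_t$ is atomless on $D$, so we can split $D$ into $k+1$ sets of positive probability.

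Let $x$ be constant on each of these sets and zero elsewhere, with $|x|\le\varepsilon$. Modify $\sigma'$ at time $t$ only, moving probability $x(s)$ from $b'$ to $b$. The resulting measure $\nu^x\in\mathcal N$ is affine in $x$ and satisfies the conditions on $\mathcal S_0$. By counting dimensions, some $x\ne0$ preserves all $k$ values. Then $\nu=(\nu^x+\nu^{-x})/2$. But $\nu^x\ne\nu$, because

$$\nu^x(ds,\{b\})-\sigma'(b|s)\,\nu^x_{\mathcal S}(ds)=\gamma^tx(s)\Pr(s_t\in ds)\ne0.$$

This contradicts extremality. Changing $\sigma'$ on a $\nu_{\mathcal S}$-null set completes the proof. □

**Part (a).** Given $\pi,\pi'\in\Pi$, consider the MDP with two actions: all agents follow $\pi$, or all agents follow $\pi'$. Let $\hat\pi_i=(\pi_i+\pi_i')/2$. The kernel of the uniform policy of this MDP is at most $2^NP_{\hat\pi}$. Its occupancy measure is therefore absolutely continuous with respect to $d^{\hat\pi}$, and $\mathcal S_0$ is empty.

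By convexity of $\mathcal N$ and Lemma 5, every convex combination of the vectors $(V_\psi,V_c)$ at $\pi$ and $\pi'$ is attained by a deterministic policy of this MDP. Such a policy follows $\pi$ on a Borel set and $\pi'$ on its complement, so it belongs to $\Pi$. By Theorem 1, the set $W=\{(\phi(\pi),V_c(\pi)):\pi\in\Pi\}$ is convex.

Let $v^*$ be the left side of (4). The set $W$ is disjoint from the open convex set $\{(v,w):v>v^*,\ w<\alpha\}$. Separation gives a nonzero $(\lambda_0,\lambda)\ge0$ with

$$\lambda_0(\phi(\pi)-v^*)+\lambda\cdot(\alpha-V_c(\pi))\le0\quad\text{for all }\pi\in\Pi.$$

Assumption 1 rules out $\lambda_0=0$. Hence $\sup_\pi L(\pi,\lambda/\lambda_0)\le v^*$, and weak duality gives (4).

**Part (b).** Let $s^*$ be an atom and write $D(\pi)=d^\pi(\{s^*\})\le H$. Label two actions of each agent $0$ and $1$. Let $a^0$ and $a^1$ be the joint actions in which everyone plays $0$ and $1$, respectively.

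For $l\in\{0,1\}$, let $D_l$ be the supremum of $D(\pi)$ over policies that play $a^l$ at $s^*$. Both numbers are positive, because the first visit to $s^*$ does not depend on the action taken there.

The common reward $r$ and the cost vanish outside $s^*$. At $s^*$ they are as follows, for a large constant $B$:

| Joint action | Reward | Cost |
|---|---|---|
| $a^0$ | $1/D_0$ | $0$ |
| $a^1$ | $2/D_1$ | $1/D_1$ |
| any other | $-B$ | $0$ |

Take $\phi=V_r$ and $\alpha=1/2$. Any agent can make the cost zero by playing $0$, so the unilateral Slater condition holds. The pairs $(1,0)$ and $(2,1)$ are limits of attainable pairs $(V_r,V_c)$. For every $\lambda\ge0$, therefore,

$$\sup_\pi L(\pi,\lambda)\ge\max\{1+\lambda/2,\ 2-\lambda/2\}\ge3/2.$$

Now let $\pi$ be feasible with $V_r(\pi)>0$. Put $p_l=\pi(\{a^l\}|s^*)$ and $e=1-p_0-p_1$. Positivity of $V_r(\pi)$ gives $e\le(1/D_0+2/D_1)/B$. By independence, agent 1 plays $0$ and agent 2 plays $1$ with probability at least $p_0p_1$, so $p_0p_1\le e$. Thus $\max\{p_0,p_1\}\ge1-\varepsilon$, where $\varepsilon=e+\sqrt e$.

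If $p_1\ge1-\varepsilon$, then

$$V_r(\pi)\le2V_c(\pi)+H\varepsilon/D_0\le1+H\varepsilon/D_0.$$

If $p_0\ge1-\varepsilon$, replacing the action at $s^*$ by $a^0$ changes $D(\pi)$ by at most $H^2\varepsilon$. In that case

$$V_r(\pi)\le1+H^2\varepsilon/D_0+2H\varepsilon/D_1.$$

For large $B$, both bounds are below $5/4$, so the duality gap is at least $1/4$. Adding a constant makes the reward nonnegative without changing the gap. □

## Appendix B: Proof of Theorem 3

Apply the construction of Appendix A with $\mathcal B=\mathcal A$. The uniform policy belongs to $\Pi$ and its occupancy measure dominates every $d^\pi$, so $\mathcal S_0$ is exactly the set of atoms.

Consider the measures $\nu\in\mathcal N$ such that $\int c\,d\nu\le\alpha$ and, for each $s\in\mathcal S_0$, the vector $\nu(\{s\}\times\cdot)$ is a nonnegative multiple of a product distribution. These conditions are weakly closed, so the measures form a weakly compact set. This set contains the occupancy measure of every feasible $\pi\in\Pi$.

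Maximize $\int\psi\,d\nu$ over this set. Disintegrate a maximizer, choosing a product distribution at any atom of mass zero. Lemma 5, applied to $\psi$ and the coordinates of $c$, gives a policy $\pi^*$ with the same values that is a product at atoms and deterministic elsewhere. Thus $\pi^*\in\Pi$. By Theorem 1 it maximizes $\phi$ among feasible policies, so it is an NE.

When $\pi^*_{-i}$ is fixed, agent $i$ faces an MDP. The occupancy measure of any history-dependent deviation is generated by a stationary one, which has the same reward and costs. History-dependent deviations therefore gain nothing.

Finally, suppose the dynamics are atomless and Assumption 1 holds. Let $\lambda^*$ attain the minimum in (4). Then

$$\phi(\pi^*)\le L(\pi^*,\lambda^*)\le\sup_\pi L(\pi,\lambda^*)=\phi(\pi^*).$$

Equality gives complementary slackness and shows that $\pi^*$ maximizes the potential of the priced game. □

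## Appendix C: Potentials on Deterministic Policies

Suppose every $P(\cdot|s,a)$ is atomless and (1) holds for deterministic policies. Extend $\phi$ to $\Pi$ by (2) with $\beta=o$. We show that (1) then holds on all of $\Pi$.

After substituting (2), an instance of (1) is a linear relation among finitely many values. The policies involved are assembled from $o$ and the $N+1$ kernels $\pi_1,\dots,\pi_N,\pi_i'$. Represent each kernel by a map $h(s,\omega)$ as in Step V, and draw one independent uniform seed for each kernel and each cell of $\mathcal C_n$. Using that seed throughout the cell turns each kernel into a deterministic policy. The relation therefore holds for every realization of the seeds.

Now average over the seeds. Each resulting trajectory can be coupled with that of the original randomized policy until it first revisits a cell. Within any fixed horizon, the probability of such a revisit tends, as $n\to\infty$, to the probability of visiting some state twice. That probability is zero. The averaged values thus converge to the original values, and the relation passes to the limit. □
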